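# Input-History Resolution of Sampling-Horizon Predictors: A Logarithmic Threshold and the Price of Irregular Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operator predictors are analyzed as maps between function spaces, but they read the input history at finitely many points. We ask how many points $N$ are needed when up to $M$ state measurements arrive per delay interval. We consider $C^2$ forward complete plants with a $C^2$ input-to-state stabilizing feedback and initial histories of bounded variation. For $C\log M\le N\le M$, one random choice of points and a sufficiently accurate network give semi-global practical stability under every such schedule with bounded gaps. The network error is amplified by a factor of order at most $M^{C/\log(N/\log M)}$. We then prove matching lower bounds for linear plants whose predictor law is internally unstable, when the predictor uses fine local interpolation. For large $M$, every placement of $c\log M$ points is unstable, as is an equispaced grid of up to $cM$ points, and the exponent above is optimal up to a constant. With the random points and sampling exactly periodic at rate $M$, the gain from network error to state stays bounded. The worst-case amplification is therefore a true price of irregular sampling, and a single dropout incurs it.

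## I. Introduction

A predictor for a delayed input depends on the whole input history, whereas a DeepONet [4] or a Fourier neural operator [5] receives finitely many point values of it. Under sampled measurements the difference matters. Each measurement resets the predicted state and puts a jump in the input. Later predictions read these jumps, and their errors create new ones.

Bhan, Quawas, Krstic and Shi [1] introduced the sampling-horizon prediction operator and related the cost of non-uniform sampling to the longest gap between measurements. We study the effect of short gaps. If up to $M$ measurements arrive per delay interval, how many history points, or *sensors*, must the operator read, and where should they be?

Theorem 1 shows that order $\log M$ sensors suffice for smooth nonlinear plants. Theorem 2 gives the following worst-case gains from network error to state, up to constant factors. The table concerns large $M$, fine local interpolation, and linear plants with an internally unstable predictor law.

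| Sensors | Periodic sampling at rate $M$ | Irregular sampling |
|---|---|---|
| Equispaced, $N\le cM$ | infinite | infinite |
| Any placement, $N\le c\log M$ | infinite | infinite |
| Best placement, $C\log M\le N\le M$ | $O(1)$ | $M^{\Theta(1/\log(N/\log M))}$ |

*a) Predictor feedback implementations:* The hybrid law in [1] is due to Karafyllis and Krstic [2]. Their scheme tolerates arbitrarily short gaps, but it integrates the stored input exactly, and they explicitly leave aside its replacement by point values. The learned predictors of [1], [3] are assumed accurate on compact sets of smooth histories. Section V shows that this assumption alone does not ensure stability under fast sampling.

For linear plants in continuous time, quadrature of an internally unstable predictor law destabilizes the loop, however fine the rule [6]–[8]. Known remedies add a filter or a hold [9]–[11]. Our lower bounds build on this mechanism. To our knowledge, neither the logarithmic threshold nor the amplification law was known, even for linear plants. Open-loop discretization errors of neural operators are studied in [12].

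We borrow several ideas. Random sampling as a defense against aliasing goes back to [13], and the logarithmic count parallels the Alon–Roichman theorem on random Cayley graphs [14]. These are spectral statements. An irregular schedule can select the worst instant and hold its error, so we need more. Our main tool is a contraction estimate for quadrature in Chanturiya's modulus of variation [15], a quantity that sample-and-hold cannot increase.

*b) Notation:* Time is measured in units of the delay, so $D=1$. Inputs and errors are right-continuous with left limits, and $U_t(\theta)=U(t+\theta)$ for $\theta\in[-1,0)$. We write $\mathrm{TV}$ for total variation, $\|u\|_{BV}=\sup|u|+\mathrm{TV}(u)$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change between occurrences. They never depend on $M$, $N$, the sensor positions, the schedule or the network error. We take integers $M\ge2$, $N\ge1$ and put
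$$\rho=N/\log M .$$

## II. Problem Formulation and Control Design

The plant is
$$\dot X(t)=f(X(t),U(t-1)),\qquad X\in\mathbb R^n,\ U\in\mathbb R^m. \tag{1}$$

**Assumption 1.** $f\in C^2$, $f(0,0)=0$, and $\dot X=f(X,U)$ is forward complete.

**Assumption 2.** There is $\kappa\in C^2$ with $\kappa(0)=0$ such that $\dot X=f(X,\kappa(X)+w)$ is input-to-state stable.

Under Assumption 1, bounded initial states and inputs give uniformly bounded solutions on bounded time intervals [2, (2.4)].

An *$(M,h)$-schedule* is a sequence $0=T_0<T_1<\cdots$ with gaps at most $h$ and at most $M$ terms in each interval $(t-1,t]$. No minimum gap is required.

As in [1], $\mathcal P(X,V)$ is the solution of $\dot P=f(P,V)$ on $[-1,0]$ with $P(-1)=X$. The sampling-horizon operator $\mathcal M(X,V)$ is the solution of $\dot Z=f(Z,\kappa(Z))$ with $Z(0)=\mathcal P(X,V)(0)$.

**Definition 1** (*Encoder*). Fix $\Lambda\ge1$. An encoder with $N$ sensors and mesh $\Delta$ is a map
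$$(\mathcal IV)(-s)=\sum_{j=1}^N\psi_j(s)V(-s_j),\qquad s\in(0,1],$$
with lags $s_j\in(0,1]$ and measurable weights such that $\sum_j\psi_j=1$, $\sum_j|\psi_j|\le\Lambda$, and $\psi_j(s)=0$ for $|s-s_j|>\Delta$.

Holds and piecewise linear interpolation are examples. The network is trained to approximate $\mathcal M(X,\mathcal IV)$, which gives the feedback law
$$\begin{aligned}U&=\kappa(\hat Z),\qquad \hat Z=Z+d,\qquad |d(t)|\le\epsilon,\\ Z(t)&=\mathcal M(X(T_i),\mathcal IU_{T_i})(t-T_i),\qquad t\in[T_i,T_{i+1}).\end{aligned}\tag{2}$$
This covers both designs of [1]. If $\mathcal M$ is learned (Case 1 there), $d$ is the network error. If $\mathcal P$ is learned (Case 2), $d$ is the reset error propagated by the flow.

The training target is a continuous function of time and $n+mN$ real variables. Networks of any accuracy therefore exist on bounded sets [16].

## III. Finite-sensor neural operator predictors

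**Definition 2** (*Balanced encoder*). Let $s_j$ lie in the cell $((j-1)/N,j/N]$, and let $\psi_j$ be the indicator of that cell. Write $\bar s$ for the lag in the cell containing $s$. The encoder is *$M$-balanced* if
$$\Big|\int_r^1(e^{\mathrm i\omega\bar s}-e^{\mathrm i\omega s})\,ds\Big|\le\rho^{-3/8}\qquad\text{for } r\in[0,1],\ |\omega|\le M^4. \tag{3}$$

This condition involves neither the plant nor the particular schedule.

**Lemma 1.** There is an absolute constant $C_0$ such that, for $C_0\log M\le N\le M$, independent lags drawn uniformly from their cells are $M$-balanced with probability at least $1-1/M$.

The proof is in Appendix A. For the rest of this section, fix a balanced encoder with $256\log M\le N\le M$, and set
$$q=\lfloor\rho^{1/8}\rfloor,\qquad\sigma=q^{-3},\qquad Q_ru(t)=\int_r^1\big(u(t-\bar s)-u(t-s)\big)\,ds .$$
The quadrature error $Q_0$ has norm $2$ in the supremum norm for every $N$, so a small-gain argument needs a different norm.

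**Definition 3** (*Variation norms*). For an interval $J$, let
$$\nu_k(u;J)=\sup\Big\{\sum_{l=1}^k|u(t_l)-u(t_{l-1})|:\ t_0\le\dots\le t_k\text{ in }J\Big\}.$$
For $\gamma\in(0,\frac12]$, put
$$[u]_J=\sup_J|u|+\max_{1\le k\le M}k^{\gamma-1}\nu_k(u;J).$$
Define $[u]^+_J$ in the same way, with the maximum over $1\le k\le qM$.

The following properties of both norms are immediate. They are bounded by $\|u\|_{BV}$, are subadditive over adjacent closed intervals, and obey Minkowski's integral inequality. Moreover,
$$[uv]\le[u][v],\qquad[\phi(u)]\le|\phi(0)|+\mathrm{Lip}(\phi)[u],\qquad[u]^+\le3M^{2\gamma}\sup|u|. \tag{4}$$

Below, $J=[t_-,t_+]$ and $J'=[t_--1,t_+]$. Constants may depend on an upper bound for the length of $J$, but **not on $\gamma$**.

**Lemma 2** (*Quadrature contracts variation*). For every $r\in[0,1]$,
$$[Q_ru]_J\le Cq^{-\gamma}[u]^+_{J'},\qquad [Q_ru]_J\le CN^{-1/2}\,\mathrm{TV}(u;J').$$

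The proof is in Appendix B. The estimate carries over to the nonlinear predictor.

**Lemma 3** (*Prediction error*). Let Assumption 1 hold, and let $\dot Y=f(Y,U)$ on $J'$ with $U=U^\circ+w$. Suppose $\|Y\|_{BV}+\|U^\circ\|_{BV}+[w]^+\le B_0$ on $J'$. Then
$$e(t)=\mathcal P(Y(t-1),\mathcal IU_t)(0)-Y(t)$$
satisfies, with $C$ depending on $B_0$,
$$[e]_J\le Cq^{-\gamma}[w]^+_{J'}+CN^{-1/2}\big(\|Y\|_{BV}+\|U^\circ\|_{BV}\big). \tag{5}$$

The proof is in Appendix C.

## IV. Stability Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $R,h>0$. There are $C,\bar R>0$, $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ with the following property. Let the encoder be $M$-balanced, and suppose
$$C\log M\le N\le M,\qquad \delta(\epsilon):=\epsilon\,M^{C/\log\rho}\le1/C .$$
Then, for every $(M,h)$-schedule and all initial data with $R_0:=|X(0)|+\|U_0\|_{BV}\le R$, the loop (1), (2) satisfies
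$$|X(t)|+\sup|U_t|\le\beta(R_0,t)+\alpha\big(\delta(\epsilon)+N^{-1/2}\big),\qquad t\ge0. \tag{6}$$
If the Jacobian of $f(X,\kappa(X))$ at $0$ is Hurwitz, the constants can be chosen so that
$$|X(t)|+\sup|U_t|\le Ce^{-ct}R_0+C\delta(\epsilon). \tag{7}$$
The network need only be $\epsilon$-accurate for states and sensor readings of norm at most $\bar R$.

The proof is in Appendix D. To test sharpness, take $f=AX+BU$ and $\kappa=KX$, with $H=A+BK$ Hurwitz. We compare two gains, both from zero initial data.

**Uniform sampling.** $\Gamma_{\rm u}$ is the supremum of $|X(t)|$ over all $t$ and all errors $|d|\le1$, with $T_i=i/M$.

**Bounded sampling.** $\Gamma_{\rm b}$ is the same supremum, taken also over all $(M,h)$-schedules.

In line with [7], [8], call the predictor law *internally unstable* if
$$\chi(\lambda)=\det\Big(I-\int_0^1e^{As}BKe^{-\lambda s}\,ds\Big)$$
has a zero with positive real part.

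**Theorem 2.** There are $c,C>0$, depending only on $A,B,K,h,\Lambda$, such that the following hold for $M\ge C$.

(i) For every $M$-balanced encoder with $C\log M\le N\le M$,
$$\Gamma_{\rm u}\le C,\qquad\Gamma_{\rm b}\le C\,M^{C/\log\rho}.$$

For the remaining parts, let the predictor law be internally unstable, and take any encoder of mesh at most $c$.

(ii) Suppose that $N\le c\log M$, or that all lags are multiples of $1/N'$ for an integer $N'\le cM$. Then the loop with $T_i=i/M$ and $d=0$ has an exponentially growing solution, and $\Gamma_{\rm u}=\Gamma_{\rm b}=\infty$.

(iii) For every $N$,
$$\Gamma_{\rm b}\ge c\,M^{c/\log\max(e,\rho)}.$$
This bound already holds for schedules that have period $1/M$ except for one gap of length $h$.

The proof is in Appendix E. In the setting of (ii) and (iii), there are thus two resolution thresholds. Stability requires order $\log M$ sensors. A bounded gain under irregular sampling requires $M^a$ sensors for some $a>0$, and every fixed $a\in(0,1]$ suffices. An equispaced grid requires order $M$ sensors even for stability.

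Part (iii) is a worst case over error signals, so it limits every guarantee based only on $\epsilon$. A particular trained network may do better. However, the errors in the proof enter only at resets, so measurement noise can also produce them.

## V. Analytical Example

Take $\dot X=aX+U(t-1)$ with $a\ge2$, and $\kappa(X)=-kX$. We show that every stabilizing gain $k>a$ gives an internally unstable predictor law.

With $w=\lambda-a+k$, the equation $\chi(\lambda)=0$ becomes $we^w=ke^k$, $w\ne k$. On the curve $w=-y\cot y+\mathrm iy$, $y\in[3\pi/2,2\pi)$, we have $we^w=|w|e^{\operatorname{Re}w}$, which runs from $3\pi/2$ to $\infty$. The curve therefore contains a solution. It satisfies $0\le\operatorname{Re}w<k$ and
$$e^{k-\operatorname{Re}w}=|w|/k<\sqrt{1+\pi^2}<e^2 .$$
Hence $\operatorname{Re}\lambda>a-2\ge0$, and all of Theorem 2 applies.

Now let $\hat{\mathcal P}(X,V)=\mathcal P(X,\mathcal IV)$, where $\mathcal I$ is the hold with $s_j=j/N$. Its error is $O(1/N)$ on every compact subset of $\mathbb R\times C^1$. Yet for every large $N$, sufficiently fast periodic sampling destabilizes the loop.

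Arbitrarily small smooth initial histories excite this instability. After time $1$ the loop is a finite-dimensional linear recursion. Its initial state depends continuously on $X(0)$, on finitely many values of $U_0$, and on $U_0$ in $L^1$. We may therefore smooth the history of a growing solution while keeping those values, and then scale it down.

These schedules are allowed in Case 2 of [1, Theorem 1]. That guarantee therefore needs its error bound on the discontinuous histories that the loop generates. Accuracy on a compact subset of $C^1$ is not enough.

## VI. Conclusion

Logarithmically many jittered sensors suffice for sampling-horizon predictor feedback under Assumptions 1 and 2. For linear plants with an internally unstable predictor law, this count and the exponent of the resulting amplification are optimal up to constants among fine local encoders. The results are asymptotic: the constants are conservative, and we report no simulations. The lower bounds concern the law (2). They do not cover designs that filter the input, integrate it exactly, or discard measurements.

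## Appendix

### A. Proof of Lemma 1

Put $\sigma_0=\rho^{-3/8}$. For $r\in N^{-1}\mathbb Z$ and fixed $\omega$, the integral in (3) is a sum of at most $N$ independent terms $e^{\mathrm i\omega s_j}/N$, minus its mean. By Hoeffding's inequality for the real and imaginary parts, its modulus exceeds $\sigma_0/2$ with probability at most $4e^{-N\sigma_0^2/32}$.

A union bound over these $r$ and over $\omega\in M^{-1}\mathbb Z\cap[-M^4,M^4]$ gives failure probability at most $12M^{6-\rho^{1/4}/32}$. The integral is $2$-Lipschitz in each of $r$ and $\omega$, so passing to all values adds at most $4/N$. For large $C_0$, the probability is at most $1/M$ and $4/N\le\sigma_0/2$. ∎

### B. Proof of Lemma 2

It suffices to treat scalar $u$ and $J$ of length at most $1$. Let $\mu$ be Lebesgue measure on $[0,1]$ plus $N^{-1}\sum_j\delta_{s_j}$. It has mass $2$ and dominates the kernel of $Q_r$.

A compactly supported $w$ has $|\hat w(\omega)|\le\mathrm{TV}(w)/|\omega|$. Plancherel's theorem, (3) and Young's inequality therefore give
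$$\|Q_rw\|_2\le\sigma\|w\|_2+2M^{-2}\mathrm{TV}(w),\qquad\|\mu*w\|_2\le\|Q_0w\|_2+2\|w\|_1 . \tag{8}$$

**(a) Step functions.** Let $v$ be a step function supported in an interval of length $3$, with $|v|\le1$ and at most $L$ jumps, where $1\le L\le2qM$. We claim that
$$\nu_k(Q_rv;\mathbb R)\le C\sqrt{\sigma kL}\qquad\text{for all }k\ge1. \tag{9}$$

Put $\ell=\sigma/L$, and let $b(x)$ count the jumps of $v$ in $(x,x+\ell]$. Since $b$ is integer-valued,
$$\|\sqrt b\|_1\le\|\sqrt b\|_2^2\le\sigma,\qquad\mathrm{TV}(\sqrt b)\le2L .$$
Also $\mathrm{TV}(v)\le2L$, and $L/M^2\le\sigma$ because $q^8\le M$. By (8), the function $\Phi=2|Q_rv|+4\mu*\sqrt b$ has $\|\Phi\|_2\le40\sigma$. Averaging over $x_0\in[0,\ell)$, we find a grid $x_j=x_0+j\ell$ with
$$\sum_j\Phi(x_j)^2\le\|\Phi\|_2^2/\ell\le1600\,\sigma L .$$

Take $t_0\le\dots\le t_k$, and let $a_j$ of these points lie in $[x_j,x_{j+1})$. Consider the chain that starts at $x_j$ and visits these $a_j$ points in order. Along it, $v(\cdot-s)$ has at most $\min(a_j,b(x_j-s))$ nonzero increments, each of size at most $2$. Since $\min(a,b)\le\sqrt{ab}$, the sum $V_j$ of the absolute increments of $Q_rv$ along the chain satisfies
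$$V_j\le2\sqrt{a_j}\,(\mu*\sqrt b)(x_j).$$

Bound each increment of $Q_rv$ between different grid intervals by the moduli of its two end values. An occupied interval then contributes at most $2|Q_rv(x_j)|+2V_j\le\sqrt{a_j}\,\Phi(x_j)$. As $\sum_ja_j=k+1$, the Cauchy–Schwarz inequality proves (9).

**(b) Interpolation.** Normalize $[u]^+_{J'}=1$. For $1\le p\le qM$, define $u_p$ by holding the value of $u$ from the left end of $J'$, and updating it whenever $u$ has moved by at least $2p^{-\gamma}$. Since $\nu_p(u)\le p^{1-\gamma}$, there are at most $p-1$ updates. Thus
$$\sup|u-u_p|\le2p^{-\gamma},\qquad\mathrm{TV}(u_p)\le(p-1)^{1-\gamma}.$$

Fix $k\le M$, put $p=\lceil k/q\rceil$, and write $u=u_p+(u_{qk}-u_p)+(u-u_{qk})$. We bound the contribution of each term to $\nu_k(Q_ru;J)$.

- The first contributes at most $2\mathrm{TV}(u_p)\le2q^{\gamma-1}k^{1-\gamma}$.
- The second has size at most $4(k/q)^{-\gamma}$ and extends to a step function as in (a), with $L=2qk$. By (9), it contributes at most $Cq^{\gamma-1}k^{1-\gamma}$.
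- The third contributes at most $4k\sup|u-u_{qk}|\le8q^{-\gamma}k^{1-\gamma}$.

Since $\gamma\le\frac12$, the total is at most $Cq^{-\gamma}k^{1-\gamma}$. Comparing two points in each sensor cell also gives
$$\sup_J|Q_ru|\le\nu_{2N}(u;J')/N. \tag{10}$$
The right side is at most $2N^{-\gamma}\le2q^{-\gamma}$, which proves the first estimate.

**(c) Bounded variation.** For general $u$, (10) and $\mathrm{TV}(Q_ru)\le2\mathrm{TV}(u)$ give $\nu_k(Q_ru)\le2\min(k/N,1)\mathrm{TV}(u)$. The second estimate follows from $k^{\gamma-1}\min(k/N,1)\le N^{-1/2}$. ∎

### C. Proof of Lemma 3

Write $g=f(Y,U)=g_0+g_1$, where
$$g_0=f(Y,U^\circ),\qquad g_1=\Big(\int_0^1f_U(Y,U^\circ+\theta w)\,d\theta\Big)w .$$
Then $\|g_0\|_{BV}\le C(\|Y\|_{BV}+\|U^\circ\|_{BV})$, and $[g_1]^+\le C[w]^+$ by (4). By Lemma 2, $[Q_rg]_J+N^{-1}[g]_{J'}$ is bounded by the right side of (5), uniformly in $r$.

The function $P(t,r)=\mathcal P(Y(t-1),\mathcal IU_t)(-r)$ solves
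$$P(t,r)=Y(t-1)+\int_r^1f\big(P(t,s),U(t-\bar s)\big)\,ds .$$
It is bounded by forward completeness. Taking the norm $[\cdot]_J$ in $t$ and applying Gronwall's inequality in $r$ gives $[P(\cdot,r)]_J\le C$.

Put $E(t,r)=P(t,r)-Y(t-r)$. Subtracting the integral equation for $Y$ yields
$$E(t,r)=Q_rg(t)+\int_r^1\Psi(t,s)\big(E(t,s)+Y(t-s)-Y(t-\bar s)\big)\,ds,$$
where $\Psi(t,s)$ is the mean of $f_X(\cdot,U(t-\bar s))$ on the segment from $Y(t-\bar s)$ to $P(t,s)$. By (4), $[\Psi(\cdot,s)]_J\le C$.

The difference $Y(t-s)-Y(t-\bar s)=\int_s^{\bar s}g(t-s')\,ds'$ has norm at most $N^{-1}[g]_{J'}$. A second application of Gronwall's inequality gives (5), since $e=E(\cdot,0)$. ∎

### D. Proof of Theorem 1

Put $Y(t)=X(t+1)$, so that $\dot Y=f(Y,U)$. For $t\ge0$, let $\xi=\hat Z-Y$ and $\zeta=Z-Y$. Then $\xi=\zeta+d$ and $\zeta(T_i)=e(T_i)$. Extend $\xi$ by zero to $t<0$ and $Y$ by $Y(-1)$ to $t<-1$. Define
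$$x(t)=[\xi]^+_{[t-1,t]},\qquad W=h+2 .$$
The exponent $\gamma$ is chosen in (c).

**(a) The delay-free loop.** Forward completeness and Gronwall's inequality give $|Y|\le CR_0$ on $[-1,0]$. Afterwards, $\dot Y=f(Y,\kappa(Y+\xi))$. By Assumption 2 and local Lipschitz continuity of $\kappa$, there are $\delta_0\in(0,1]$, $\bar Y$, $\beta_0\in\mathcal{KL}$ and $\alpha_0\in\mathcal K_\infty$ such that, as long as $|\xi|\le\delta_0$,
$$|Y(t)|\le\beta_0(CR_0,t)+\alpha_0\Big(\sup_{[0,t]}|\xi|\Big)\le\bar Y. \tag{11}$$
During this time, the arguments of the network are bounded by a constant $\bar R$.

**(b) One sampling interval.** Assume $x\le\delta_0$ before $T_i$, and let $t\in[T_i,T_{i+1})$. Let $T_a$ be the last sampling time not exceeding $\max(t-1,0)$. Put $J=[T_a,T_i]$, so that $J'\subset[t-W,T_i]$. All lags are positive, so replacing the signals at $T_i$ by their left limits does not change $e$ on $J$.

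Apply Lemma 3 with $U^\circ=U_0$ at negative times and $U^\circ=\kappa(Y)$ otherwise. Then $w=\big(\int_0^1\kappa'(Y+\theta\xi)\,d\theta\big)\xi$, so $[w]^+\le C[\xi]^+$. Using $|\dot Y|\le C(|Y|+|U|)$ and $N^{-1/2}\le q^{-\gamma}$, we get $[e]_J\le C\eta$, where
$$\eta=q^{-\gamma}\sup_{[t-W,T_i)}x+N^{-1/2}\Big(\sup_{[t-W,T_i]}|Y|+R_0\mathbf 1_{t\le W}\Big).$$

Let $\bar e=e(T_l)$ on each $[T_l,T_{l+1})$. It has at most $M$ jumps in $(T_a,t]$, so
$$\nu_k(\bar e;[T_a,t])\le\nu_{\min(k,M)}(e;J),\qquad\text{and hence}\qquad[\bar e]^+_{[T_a,t]}\le C\eta .$$

While $|\xi|\le\delta_0$, we have $|\dot\zeta|\le C(|\zeta|+\epsilon)$ between samples. Gronwall's inequality gives $|\zeta|+|\dot\zeta|\le C(\eta+\epsilon)$ on $[T_a,t]$. The difference $\zeta-\bar e$ restarts from zero at each sample, so its variation, including jumps, is at most $2\int|\dot\zeta|\le C(\eta+\epsilon)$.

Adding $d$ by means of (4), we obtain a constant $C_1\ge1$, independent of $\gamma$, with
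$$\max\{x(t),\,|\zeta(t)|+\epsilon\}\le C_1\big(\eta+M^{2\gamma}\epsilon\big). \tag{12}$$

**(c) Closing the loop.** Choose $\gamma$ so that $q^{-\gamma}=1/(4C_1)$. For large $\rho$, we have $\gamma\le\frac12$ and $M^{2\gamma}\le M^{C/\log\rho}$. If the constant in the theorem is large enough, the right side of (12) is at most $\delta_0/2$.

The bound on $\zeta(T_i)=e(T_i)$ used only the past, and $\zeta$ is continuous on $[T_i,T_{i+1})$. Hence $|\xi|\le|\zeta|+\epsilon$ cannot reach $\delta_0$ on that interval. By induction on $i$, both $x\le\delta_0$ and (12) hold for all time.

Taking suprema in (12) gives $\sup x\le C(N^{-1/2}+\delta(\epsilon))$. Together with (11) and $|U|\le C(|Y|+x)$ for $t\ge0$, this proves (6).

**(d) The Hurwitz case.** The nominal flow is now globally asymptotically and locally exponentially stable. There is therefore a time $T$ after which it has at least halved the norm of every state in $\{|Y|\le\bar Y\}$. Gronwall's inequality gives
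$$|Y(t)|\le\tfrac12|Y(t-T)|+C_2\sup_{[t-T,t]}x,\qquad t\ge T.$$
For $t\le T$, the same holds with the first term replaced by $CR_0$.

Let $V=\max(|Y|,4C_2x)$ and $W'=\max(W,T)$. Once $16C_1C_2\le N^{1/2}$, combining this with (12) yields
$$V(t)\le\tfrac34\sup_{[t-W',t]}V+C\delta(\epsilon)+CR_0\mathbf 1_{t\le W'} .$$
The function $V$ is bounded, and is at most $CR_0$ at negative times. Taking suprema over $t\ge kW'$ for $k=0,1,\dots$ proves (7). ∎

### E. Proof of Theorem 2

Put $\tau=1/M\le h$.

**(a) The upper bounds.** The bound on $\Gamma_{\rm b}$ follows from (7) by scaling.

For $\Gamma_{\rm u}$, let $v$ be scalar, constant on each $[i\tau,(i+1)\tau)$, and supported in an interval of length $2$. Put $w(y)=|v(y)-v(y-\sigma\tau)|$. For $0\le x<\sigma\tau$ we have $|v(y)-v(y-x)|\le w(y)$, so
$$|Q_rv(i\tau)|\le\big(|Q_rv|+\mu*w\big)(i\tau+x).$$
Here $\|w\|_1\le2\sigma\|v\|_1$, $\|w\|_2\le2\|v\|_2$, and $\mathrm{TV}(w)\le2\mathrm{TV}(v)\le4M\|v\|_1$. By (8), the function on the right has $L^2$ norm at most $C\sigma\|v\|_2$. Squaring, integrating over $x$ and summing over $i$ gives
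$$\tau\sum_i|Q_rv(i\tau)|^2\le C\sigma\|v\|_2^2. \tag{13}$$

Now use the notation of Appendix D, with $T_i=i\tau$, zero initial data and $|d|\le1$. Let $\Theta=\sup_{k\ge0}\|\bar e\|_{L^2[k,k+1]}$, with $k$ an integer. It is finite by (7).

We have $|\bar e|\le\Theta/\sqrt\tau$ and $\dot\zeta=A\zeta-BKd$, so $|\xi-\bar e|\le C(\sqrt\tau\,\Theta+1)$. The equation $\dot Y=HY+BK\xi$ then gives $\|Y\|_{BV}\le C(\Theta+1)$ on unit intervals. Finally,
$$e=BQ_0U+\int_0^1Ae^{Ar}BQ_rU\,dr,\qquad U=K\big(\bar e+Y+(\xi-\bar e)\big).$$
Apply (13) to $\bar e$, (10) to $Y$, and the supremum bound to $\xi-\bar e$. This gives
$$\Theta\le C\big(\sqrt\sigma+N^{-1}+\sqrt\tau\big)\Theta+C .$$
For large $\rho$ we obtain $\Theta\le C$, and so $\Gamma_{\rm u}\le C$. This proves (i).

**(b) The sampled recursion.** Take $T_i=i\tau$ and reset errors $d(T_i+s)=e^{Hs}d_i$ with $|d_i|\le1$, so that $|d|\le C$. Put $z_i=\hat Z(T_i)$, $n_j=\lceil Ms_j\rceil$, and
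$$W_j=\int_0^1e^{As}\psi_j(s)\,ds,\qquad F_j=W_jBKe^{H(n_j\tau-s_j)},\qquad B_\tau=e^{H\tau}-e^{A\tau}.$$
With zero initial data, the loop is
$$\begin{aligned}z_i&=e^AX(i\tau)+\textstyle\sum_jF_jz_{i-n_j}+d_i,\\ X((i+1)\tau)&=e^{A\tau}X(i\tau)+B_\tau z_{i-M}.\end{aligned}\tag{14}$$

Thus $z=F*z+S*z+d$, where $F=\sum_jF_j\delta_{n_j}$ and $S_l=e^{A(l-1)\tau}B_\tau\mathbf 1_{l>M}$. Let $G$ be the impulse response from $d$ to $z$. The transforms $\hat F(\lambda)=\sum_jF_je^{-\lambda n_j\tau}$, and likewise $\hat S,\hat G$, satisfy for large $\operatorname{Re}\lambda$
$$(I-\hat F-\hat S)\hat G=I,\qquad\hat S(\lambda)=e^{-\lambda}e^A(e^{\lambda\tau}I-e^{A\tau})^{-1}B_\tau . \tag{15}$$
The last formula continues $\hat S$ meromorphically.

To relate $z$ to the state, suppose the gap after $T_i$ has length $h'\in\{\tau,h\}$. Then
$$Y(T_i+s)=e^{As}Y(T_i)+(e^{Hs}-e^{As})z_i,\qquad0\le s\le h'. \tag{16}$$
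If $(e^{Hs}-e^{As})z$ vanishes on $[0,h']$, differentiation shows that $BKe^{Hs}z$ does too. Comparing seminorms on $\mathbb R^n$, we get
$$\sup_{s\le h'}|BKe^{Hs}z|\le C_{h'}\sup_{s\le h'}|(e^{Hs}-e^{As})z| .$$

A bound on the state therefore bounds $BU$ along the periodic trajectory. It then bounds $z$ through (14), because $F_jz_{i-n_j}=W_jBU(T_i-s_j)$. Choosing the signs of the $d_i$ entry by entry, we conclude that
$$\Gamma_{\rm u}<\infty\ \Longrightarrow\ \sum_l|G_l|<\infty,\qquad\text{and}\qquad\sum_l|G_l|\le C(\Gamma_{\rm b}+1). \tag{17}$$
The second statement uses only schedules with one long gap.

**(c) Instability.** Choose a closed disc $\mathbb D\subset\{\operatorname{Re}\lambda\ge a\}$, with $a>0$, that contains a zero of $\chi$ and has none on its boundary. For small $\eta>0$, call $\omega$ *resonant* if
$$1/\eta\le\omega\le\pi M,\qquad|e^{\mathrm i\omega n_j\tau}-1|\le\eta\quad\text{for all }j .$$
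If $\omega$ is resonant or zero, Definition 1 gives, uniformly on $\mathbb D$,
$$\hat F(\lambda+\mathrm i\omega)=\int_0^1e^{As}BKe^{-\lambda s}\,ds+O(\Delta+\tau+\eta). \tag{18}$$

For resonant $\omega$, we have $e^{(\lambda+\mathrm i\omega)\tau}I-e^{A\tau}=(e^{\mathrm i\omega\tau}-1)I+O(\tau)$ and $|e^{\mathrm i\omega\tau}-1|\ge2\omega\tau/\pi$. Hence $\hat S(\lambda+\mathrm i\omega)$ is analytic and $O(\eta)$ on $\mathbb D$. Fix $\eta$ small, and take $\Delta$ and $\tau$ small. By Rouché's theorem, $\det(I-\hat F-\hat S)$ has a zero $\lambda_1\in\mathbb D+\mathrm i\omega$.

A null vector $v$ gives a solution $z_i=e^{\lambda_1i\tau}v$ of (14) with $d=0$ and $X(t+\tau)=e^{\lambda_1\tau}X(t)$. Here $X\not\equiv0$, since otherwise $BU\equiv0$ and $z=0$. Its real or imaginary part is the required growing solution. Moreover, $G$ cannot be summable, since (15) would then extend to $\lambda_1$. By (17), both gains are infinite.

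It remains to find a resonant frequency.

- If $N\le c\log M$, use Dirichlet's pigeonhole argument. Cut the circle into $L=\lceil2\pi/\eta\rceil$ equal arcs. Two of the frequencies $k/\eta$, $0\le k\le L^N$, place all $N$ phases $\omega n_j\tau$ in the same arcs. Their difference is resonant, because $L^N/\eta\le\pi M$ for small $c$ and large $M$.
- If the lags are multiples of $1/N'$, take the least multiple $\omega$ of $2\pi N'$ with $\omega\ge1/\eta$. Then $|e^{\mathrm i\omega n_j\tau}-1|\le\omega\tau\le(2\pi N'+1/\eta)/M\le\eta$.

This proves (ii).

**(d) Amplification.** Let $G^0=\sum_{k\ge0}F^{*k}$ be the response with the plant disconnected. We show that it grows on a set of times too sparse for the plant's feedback to cancel it.

By (18) with $\omega=0$ and Rouché's theorem, $\hat F(\lambda_2)v=v$ for some $\lambda_2\in\mathbb D$ and $|v|=1$. For $y_i=e^{\lambda_2i\tau}v\,\mathbf 1_{i\ge0}$, the sequence $y-F*y$ is bounded by $\sum_j|F_j|\le C$. Since $y=G^0*(y-F*y)$,
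$$\sum_{l\tau\le T}|G^0_l|\ge ce^{aT}\qquad\text{for all }T\ge0. \tag{19}$$

Write $\|G\|_b=\sum_l|G_l|e^{-bl\tau}$. For $b>|A|$, Definition 1 and $|S_l|\le C\tau e^{|A|l\tau}$ give
$$\|F\|_b\le Ce^{b\Delta}/b,\qquad\|S\|_b\le C/(b-|A|).$$
Fix $b$ large and require $\Delta\le1/b$, so that both norms are at most $\frac14$. Then $\|G\|_b,\|G^0\|_b\le2$, and the identity $G-G^0=G^0*S*G$ yields
$$|G_l-G^0_l|\le C\tau e^{bl\tau}. \tag{20}$$

For an integer $p\ge0$, let $\Sigma$ be the set of sums of at most $p$ of the $n_j$, with repetition. The standard count of a ball in an abelian group gives $|\Sigma|\le\binom{N+p}{p}$. Outside $\Sigma$, only the terms $F^{*k}$ with $k>p$ contribute to $G^0$. Their total mass on $l\tau\le p/b$ is at most $e^p4^{-p}\le1$. Summing (20) over $l\in\Sigma$ with $l\tau\le p/b$ and using (19), we obtain
$$\sum_l|G_l|\ge ce^{ap/b}-1-\frac CM\,e^p\binom{N+p}{p}. \tag{21}$$

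Put $\rho_*=\max(e,\rho)$, $p_*=\log M/(8\log\rho_*)$ and $p=\lfloor p_*\rfloor$. The function $p\mapsto p\,(2+\log(1+N/p))$ is increasing, and $1+N/p_*\le9\rho_*^2$. Therefore
$$\log\Big(e^p\binom{N+p}p\Big)\le p_*\big(2+\log(9\rho_*^2)\big)\le\log M .$$
By (17) and (21), $\Gamma_{\rm b}+1\ge cM^{a/(8b\log\rho_*)}$.

Finally, $BK\ne0$ because $\chi$ has a zero. Hence (16) with $i=0$ and $h'=h$ gives $\Gamma_{\rm b}\ge c$, which absorbs the additive $1$. This proves (iii). ∎
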